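# Sharp limits on the step length of Fisher scoring for weighted low–rank approximation

Claude

*Autonomous unpublished manuscript*

***Abstract*— Fisher scoring has been proposed for computing the best rank–$K$ approximation of an $I\times J$ matrix, $I\le J$, in a weighted Frobenius norm. We study the supremum of the constant step lengths that give local convergence to a unique, non–degenerate best approximation for all data and all positive weights. It has exact order $I^{-1/2}$ if $K=1$, it equals $2/I$ if $K=I-1$ and $J\ge 2I-2$, and it is zero if $2\le K\le I-2$. In the last case one non–negative integer–valued matrix defeats every constant step length as the weights vary, while alternating least squares converges locally at a uniform rate.**

***Index Terms*— Weighted low–rank approximation; Fisher scoring; Gauss–Newton method; Observed information; Step length; Alternating least squares**

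## I. INTRODUCTION

Weighted low–rank approximation is maximum likelihood estimation of a low–rank matrix observed in independent Gaussian noise with known, unequal variances. In general it has to be carried out iteratively. The traditional method is criss–cross regression, or alternating least squares (ALS), see Gabriel and Zamir [6]. Second order methods are surveyed by Terray [11]. Ispány et al. [8] proposed Fisher scoring with unit step length, and argued that it converges quadratically and therefore outperforms ALS.

In this model scoring is the Gauss–Newton method. Its local behaviour at a non–zero residual is known to be governed by the eigenvalues of the observed information relative to the expected information, see Ruhe and Wedin [10] and Chapter 9 in [2]. If the largest one exceeds 2, the step has to be shortened. The local theorems of Breiding and Vannieuwenhoven [3] and Tran-Dinh [12] assume a small residual, and the recent quadratic rate of Wu et al. [13] concerns recovery of a low–rank matrix. For arbitrary residuals the eigenvalues are known in the unweighted case, where they lie in $[0,2]$ at a best approximation, see [5] and Section 5 in [4]. For general linear measurements the relevant Hessian is treated numerically in [4]. We know of no published bound that is uniform in the weights.

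In this paper we ask how far the algorithms of [8] can be improved by shortening the step. Let $\Lambda(I,J,K)$ be the supremum of the largest eigenvalue at a best approximation, over all data and positive weights. We show that, for $1\le K<I\le J$, it is finite exactly when $K=1$ or $K=I-1$.

In the first part of the paper we treat these two ranks. The main result is that $\Lambda(I,J,1)$ has exact order $\sqrt I$. We also prove $\Lambda(I,J,I-1)\le I$, with equality for $J\ge 2I-2$. The upper bounds fail at local minima, so their proofs compare the best approximation with distant matrices. In the second part we treat the ranks $2\le K\le I-2$. There the worst eigenvalue grows linearly with the ratio of the largest weight to the smallest.

Section II introduces the two informations. Sections III, IV and V deal with rank one, corank one and the intermediate ranks. Section VI gives the consequences for scoring. The proofs are collected in the Appendix.

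### Notation

Throughout, $1\le K<I\le J$. We write $\circ$ for the entry–wise product, $\langle\cdot,\cdot\rangle_F$ for the Frobenius scalar product, and $\|A\|_W^2:=\sum w_{ij}a_{ij}^2$. The $i$th row of $A$ is $A^i$, and $\mathbf 1$ is a vector of ones. For a set $\Omega$ of cells, $\|A\|_\Omega^2:=\sum_{(i,j)\in\Omega}a_{ij}^2$. A quadratic form and its symmetric bilinear form are denoted by the same letter.

## II. WEIGHTED LOW–RANK APPROXIMATION

Let $D\in\mathbb R^{I\times J}$ be a data matrix, let $W$ have positive entries, and let $M=UV^\top$ have rank $K$, where $U$ and $V$ have $K$ columns. Put $G:=W\circ(D-M)$ and

$$\Phi(N):=\|D-N\|_W^2-\|D-M\|_W^2=\|N-M\|_W^2-2\langle G,N-M\rangle_F. \tag{1}$$

We call $M$ a *best approximation* if $\Phi(N)\ge0$ whenever $\mathsf{rank}(N)\le K$. Then $G$ is orthogonal to the tangent space $\mathcal T:=\{XV^\top+UY^\top\}$. Recall that $Z\in\mathcal T$ if and only if $a^\top Zb=0$ for all left null vectors $a$ and right null vectors $b$ of $M$.

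The expected and the observed information at $Z=XV^\top+UY^\top$ are

$$F(Z):=\|Z\|_W^2,\qquad H(Z):=F(Z)-2\langle G,XY^\top\rangle_F. \tag{2}$$

If $N(t)$ is a smooth curve of rank–$K$ matrices with $N(0)=M$ and $N'(0)=Z$, then factorizing the curve gives

$$\Phi(N(t))=t^2H(Z)+O(t^3). \tag{3}$$

Thus $H$ depends on $Z$ only, and it is positive semidefinite at a best approximation. By (2), $H=F$ on each of the subspaces $\mathcal T_1:=\{XV^\top\}$ and $\mathcal T_2:=\{UY^\top\}$. Hence the extreme eigenvalues of $H$ relative to $F$ satisfy $\lambda_{\min}\le1\le\lambda_{\max}$.

Define $\Lambda(I,J,K)$ as the supremum of $\lambda_{\max}$ over all $D$, $W$ and best approximations $M$. Define $\Lambda_\kappa(I,J,K)$ in the same way under the restriction $\max w_{ij}\le\kappa\min w_{ij}$.

A best approximation is *regular* if it is unique and $\lambda_{\min}>0$. Replacing $W$ by $(1+\varepsilon)W$, with $M$ and $G$ fixed, makes any best approximation regular and changes each eigenvalue $\lambda$ to $(\lambda+\varepsilon)/(1+\varepsilon)$. So both suprema may be taken over regular best approximations.

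Scoring with step length $\tau>0$ replaces the current factors $(U,V)$ by $(U+\tau X,V+\tau Y)$, where $(X,Y)$ minimizes

$$\|D-UV^\top-XV^\top-UY^\top\|_W .$$

The increment is made unique by taking it from a smoothly varying complement of the null space $\{(UR,-VR^\top)\}$. Algorithms A and B of [8] have $\tau=1$. The *local factor* of the iteration is

$$\rho(\tau):=\max\{|1-\tau\lambda_{\min}|,\,|1-\tau\lambda_{\max}|\}.$$

The next lemma is the classical local theory, adapted to the redundant parameters.

**Lemma 1:** Let $M=UV^\top$ be a regular best approximation. If $\tau\lambda_{\max}<2$, then scoring started near $(U,V)$ converges to a factorization of $M$, with asymptotic rate at most $\rho(\tau)$. If $\tau\lambda_{\max}>2$, then scoring is *unstable*: there are starting points arbitrarily near $(U,V)$ for which the products of the iterates leave a fixed neighborhood of $M$.

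Global optimality is essential in the definition of $\Lambda$. For example, let

$$M=\begin{bmatrix}1&1\\1&1\end{bmatrix},\quad W=\begin{bmatrix}\kappa&1\\1&\kappa\end{bmatrix},\quad G=g\begin{bmatrix}1&-1\\-1&1\end{bmatrix},\quad 0<g<\kappa .$$

The eigenvalues are $1$, $1-g/\kappa$ and $1+g$. So $M$ is a strict local minimum, and $\lambda_{\max}$ can be arbitrarily large.

In the constructions it is convenient to allow zero weights and to freeze some cells. This is justified by a standard penalty argument.

**Lemma 2:** Let $M$ have rank $K$, let $G\perp\mathcal T$, let $W_0$ be non–negative, and let $\Omega$ be a set of cells. Define $\Phi_0,F_0,H_0$ from $(W_0,G)$ by the last expression in (1) and by (2). Suppose that

(a) $\Phi_0(N)\ge0$ for all $N$ of rank at most $K$ that agree with $M$ on $\Omega$;

(b) every $Z\in\mathcal T$ vanishing on $\Omega$ is the velocity at $M$ of a smooth curve of such matrices.

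Then $\Lambda(I,J,K)\ge H_0(Z)/F_0(Z)$ for every such $Z$ with $F_0(Z)>0$.

In particular, we may replace $M$ by $[M\ 0]$ or $\mathsf{diag}\{M,1\}$, pad $G$ with zeros, and freeze the new cells. This gives

$$\Lambda(I,J+1,K)\ge\Lambda(I,J,K),\qquad \Lambda(I+1,J+1,K+1)\ge\Lambda(I,J,K). \tag{4}$$

## III. WEIGHTED DYADIC APPROXIMATION

In this section $K=1$. A first bound, which also covers corank one, follows by comparing $M$ with the points of a single rational curve.

**Lemma 3:** If $K=1$ or $K=I-1$, then $\Lambda(I,J,K)\le I$.

For dyads the true order is smaller.

**Theorem 1:** For all $2\le I\le J$,

$$\tfrac1{10}\sqrt I\le\Lambda(I,J,1)\le10^7\sqrt I .$$

The constants have not been optimized. The lower bound rests on the fact that, in a dyad with unit diagonal, the upper right entry is the product of the superdiagonal entries. We combine this with the following inequality.

**Lemma 4:** Let $L\ge1$ and $q:=1/(5\sqrt L)$. For all $x\in\mathbb R^L$ and $y:=x_1\cdots x_L$,

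$$\sum_{k=1}^L(x_k-1)^2+\frac{(y-1)^2}{L}-2q\sum_{k=1}^L(x_k-1)+2q(y-1)\ge0. \tag{5}$$

For the upper bound we multiply the rows of $M$ by non–zero numbers of either sign, and the columns by their reciprocals. Optimality of $M$ then gives condition (6) below.

**Lemma 5:** On the real functions on $\{0,\dots,m\}$ let

$$F(a):=\sum_{s,t}p_{st}\,(a(s)-a(t))^2,\qquad p_{st}\ge0,$$

and suppose that $F$ vanishes only on constants. Let $H$ be a positive semidefinite form that vanishes on constants. Suppose that every nowhere zero $a$ satisfies

$$H(a,1/a)\le\frac12\sum_{s,t}p_{st}\,(a(s)-a(t))^2\Big(\frac1{a(s)}-\frac1{a(t)}\Big)^2. \tag{6}$$

Then $H(f)\le1.6\cdot10^6\sqrt m\,F(f)$ for every strictly increasing $f$.

## IV. APPROXIMATION OF CORANK ONE

The case $K=I-1$ is that of fitting a hyperplane through the origin to the columns of $D$. Here Lemma 3 is exact when there are enough columns.

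**Theorem 2:** If $I\ge 2$ and $J\ge2I-2$, then $\Lambda(I,J,I-1)=I$. If $I\le J<2I-2$, then

$$\max\{J-I+2,\ \sqrt I/10\}\le\Lambda(I,J,I-1)\le I .$$

We have not determined the order of $\Lambda(I,J,I-1)$ when $J-I=o(I)$.

## V. INTERMEDIATE RANKS

For the remaining ranks no bound is uniform in the weights. Let $W_\kappa$ have weight $1$ in the first four diagonal cells and weight $\kappa$ elsewhere. By the local factor of ALS we mean the spectral radius of the derivative of one sweep, viewed as a map on rank–$K$ matrices, see [9].

**Theorem 3:** There is an absolute constant $c>0$ such that, for $2\le K\le I-2$ and all $\kappa\ge1$,

$$1+c\kappa\le\Lambda_\kappa(I,J,K)\le1+\kappa .$$

Moreover, there are a non–negative integer–valued matrix $D$, a matrix $M$ and a number $\rho_0<1$, depending only on $I,J,K$, such that for every $\kappa\ge1$:

(a) $M$ is the regular best approximation of $D$ with weights $W_\kappa$;

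(b) $\lambda_{\max}\ge1+c\kappa$;

(c) the local factor of ALS at $M$ is at most $\rho_0$.

The construction uses the discriminant that obstructs real rank–two completion of a $4\times4$ matrix with unknown diagonal. We take it from Example 3.1 of Bernstein, Blekherman and Sinn [1].

## VI. APPLICATION TO THE SCORING ALGORITHMS

Let $\tau^*(I,J,K)$ be the supremum of the constant step lengths for which scoring is locally convergent, and not unstable, at every regular best approximation, for all data and positive weights. Put $\tau^*:=0$ if there is no such step length. Lemma 1 gives $\tau^*=2/\Lambda$, and we obtain the following.

**Corollary 1:**

(a) If $K=1$, then $\max\{2/I,\ 2\cdot10^{-7}/\sqrt I\}\le\tau^*\le20/\sqrt I$.

(b) If $K=I-1$, then $\tau^*\ge2/I$, with equality for $J\ge2I-2$.

(c) If $2\le K\le I-2$, then $\tau^*=0$. If the weight ratio is restricted to at most $\kappa$, the corresponding supremum lies between $2/(1+\kappa)$ and $2/(1+c\kappa)$.

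Thus the rank–one Algorithm A of [8] can be made locally reliable by a step length that depends only on the size of the table. Algorithm B cannot, at any intermediate rank. This includes rank two for tables of size $60\times101$, the format of the mortality study in [8], although we make no claim about those particular data.

Tuning the constant step length to the instance does not make scoring uniformly faster than ALS either. Since $\lambda_{\min}\le1$, the example of Theorem 3 has

$$\inf_{\tau>0}\rho(\tau)\ge\frac{\lambda_{\max}-1}{\lambda_{\max}+1}\ge1-\frac2{2+c\kappa},$$

whereas the factor of ALS is at most $\rho_0$ for all $\kappa$. Step lengths that vary during the iteration are outside the scope of these results.

## VII. APPENDIX

**Proof of Lemma 1.** The map $(U,V)\mapsto UV^\top$ is a submersion onto the rank–$K$ matrices. Choose local coordinates $(c,d)$ centred at the given factors, where $d\in\mathcal T$ is a coordinate of the product and $c$ is a coordinate along the fibres. All points with $d=0$ are fixed.

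Differentiating the normal equations shows that one step changes $c$ by $O(|d|)$ and replaces $d$ by $(A+E)d$. Here $A=\mathrm{id}-\tau F^{-1}H$ is self–adjoint for $F$, and $\|E\|\to0$ as $(c,d)\to0$.

If $\tau\lambda_{\max}<2$, then $\|A\|=\rho(\tau)<1$. So $d$ decays geometrically and $c$ converges. The same linearization at the limit gives the rate.

If $\tau\lambda_{\max}>2$, write $d=d_++d_-$ according to the eigenvalues of $A$ of modulus greater than one and at most one. In a small chart the cone $|d_+|\ge|d_-|$ is preserved, and in it $|d_+|$ grows geometrically. The total change of $c$ is therefore at most a constant times the current $|d|$. Hence an orbit starting in the cone near the centre, with $d\ne0$, stays in the chart until $|d|$ reaches a fixed size. ∎

**Proof of Lemma 2.** Add $\varepsilon>0$ to all weights and a further $t\ge0$ to those on $\Omega$. Choose $D$ so that $G$ is unchanged. Then

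$$\Phi(N)=\Phi_0(N)+\varepsilon\|N-M\|_F^2+t\|N-M\|_\Omega^2 .$$

By (a), (b) and (3), $H_0\ge0$ on the tangent vectors vanishing on $\Omega$. By compactness of the unit sphere of $\mathcal T$, the new $H$ is positive definite for some $t=t_0$. Hence, for all $t\ge t_0$, we have $\Phi\ge0$ on a fixed open neighborhood $\mathcal U$ of $M$ among the matrices of rank at most $K$.

The sets $\{N\notin\mathcal U:\mathsf{rank}(N)\le K,\ \Phi(N)\le0\}$ are compact and decrease with $t$. A common point would agree with $M$ on $\Omega$, which contradicts (a). So they are empty for large $t$, and $M$ is then a best approximation. For $Z$ vanishing on $\Omega$, the ratio $H(Z)/F(Z)$ does not depend on $t$ and tends to $H_0(Z)/F_0(Z)$ as $\varepsilon\to0$. ∎

**Proof of Lemma 3.** Let $Z=XV^\top+UY^\top$. If $K=1$, put $a:=U$ and $b:=-X$. Otherwise let $a\ne0$ satisfy $a^\top M=0$, and choose $b$ with $b^\top M=-a^\top Z$. This is possible because $a^\top Z=a^\top XV^\top$.

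Write $Z=Z_0+Z_1$, where $Z_0$ consists of the rows with $a_i=0$. Then $Z_0\in\mathcal T_1$ in the first case and $Z_0\in\mathcal T_2$ in the second, so $H(Z_0)=F(Z_0)$. For $a_i\ne0$ put $x_i:=b_i/a_i$ and

$$N(t)^i:=M^i+\frac{t}{1+tx_i}Z^i ,$$

and leave the other rows of $M$ unchanged. In the first case all rows of $N(t)$ are multiples of $(V+tY)^\top$. In the second case $(a+tb)^\top N(t)=0$. So $\mathsf{rank}(N(t))\le K$ wherever $N(t)$ is defined, and $N'(0)=Z_1$.

We may assume $Z_1\ne0$. Group its non–zero rows according to the value of $x_i$, and rename the distinct values $x_1,\dots,x_r$. Let $\omega_i>0$ and $g_i$ be the contributions of the $i$th group to $F(Z_1)$ and to $\langle G,Z_1\rangle_F=0$. By (3),

$$H(Z_1)=F(Z_1)+2\sum_i g_ix_i .$$

With $s=1/t$, optimality gives

$$2\sum_i\frac{g_i}{s+x_i}\le\sum_i\frac{\omega_i}{(s+x_i)^2} \tag{7}$$

for every $s$ that is not a pole. The value $s=0$ is included by continuity.

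The function $\sum_i\omega_i/(s+x_i)$ has $r-1$ zeros $s_k$, one between any two consecutive poles. By partial fractions, the vectors

$$e_0:=(\sqrt{\omega_i})_i,\qquad e_k:=\big(\sqrt{\omega_i}/(s_k+x_i)\big)_i,\quad k=1,\dots,r-1,$$

are mutually orthogonal. This basis is familiar from secular equations [7]. For $k\ge1$ the scalar product of $e_k$ with $(\sqrt{\omega_i}\,x_i)_i$ is $\sum_i\omega_i=F(Z_1)$. Expanding the latter vector in the basis gives

$$x_i=\bar x+F(Z_1)\sum_{k=1}^{r-1}\frac{|e_k|^{-2}}{s_k+x_i}$$

with a constant $\bar x$. Multiply by $2g_i$, sum over $i$, and use $\sum g_i=0$ and (7). We get $2\sum g_ix_i\le(r-1)F(Z_1)$, that is, $H(Z_1)\le rF(Z_1)$.

If $Z_0=0$ we are done. Otherwise $r\le I-1$. Since $\sqrt H$ is a seminorm and $F(Z)=F(Z_0)+F(Z_1)$,

$$H(Z)\le\big(\sqrt{rF(Z_1)}+\sqrt{F(Z_0)}\big)^2\le(r+1)F(Z)\le I\,F(Z). \qquad∎$$

**Proof of Lemma 4.** Let $\sigma^2:=\sum(x_k-1)^2$, $\sigma\ge0$. We have $2q|\sum(x_k-1)|\le2\sigma/5$ and $(y-1)^2/L+2q(y-1)\ge-1/25$. So the left side of (5) is at least $\sigma^2-2\sigma/5-1/25$, which is positive for $\sigma\ge1/2$.

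For $\sigma<1/2$ we use $\ln(1+z)\ge z-z^2$, valid for $|z|\le1/2$. It gives $y-1\ge\ln y\ge\sum(x_k-1)-\sigma^2$. The left side of (5) is then at least $(1-2q)\sigma^2\ge0$. ∎

**Proof of Lemma 5.** Write $\langle\cdot,\cdot\rangle$ for $H$ and $\|\cdot\|$ for $\sqrt H$. Let $\chi_k$ be the indicator of $\{k,\dots,m\}$, $k=1,\dots,m$. Clearly $F(\chi_k,\chi_l)\ge0$. Taking $a=2\chi_k-1$ in (6) gives $\|\chi_k\|^2\le2F(\chi_k)$.

*Step 1: an extremal set of jumps.* Up to a constant, $f=\sum\delta_k\chi_k$ with $\delta_k>0$. Since $H$ is convex, each $\delta_k$ can be rounded to an adjacent integer power of 2 without decreasing $H(f)$. This multiplies $F(f)$ by at most 4. It is therefore enough to prove $H(f)\le4\cdot10^5\sqrt m\,F(f)$ when all $\delta_k$ are powers of 2.

Put $\varphi_k:=\delta_k\chi_k$ and $e_k:=F(\varphi_k,f)>0$. For a set $A$ of indices put $\varphi_A:=\sum_{k\in A}\varphi_k$ and $e(A):=\sum_{k\in A}e_k$. Since $F(\varphi_k,\varphi_l)\ge0$ and $2t_kt_l\le t_k^2+t_l^2$,

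$$F\Big(\sum t_k\varphi_k\Big)\le\sum t_k^2e_k,\qquad\|\varphi_k\|^2\le2e_k. \tag{8}$$

Let $B$ be the least number such that

$$\|\varphi_A\|^2\le B\sqrt{|A|}\;e(A)\quad\text{for all }A. \tag{9}$$

As $\sum_{k=1}^me_k=F(f)$, it suffices to show $B\le4\cdot10^5$. Choose a non–empty $A_0$ with equality in (9), put $h:=\sqrt{|A_0|}$, and scale both forms so that $e(A_0)=1$. From now on $k$ and $l$ range over $A_0$.

Let

$$R_k:=\{l:\ l>k,\ \delta_l\ge\delta_k\},\qquad S:=\sum_k\langle\varphi_k,\varphi_{R_k}\rangle ,$$

and define $S'$ in the same way with $l<k$. Grouping equal jumps gives

$$2\sum_{\delta_l\ge\delta_k}\langle\varphi_k,\varphi_l\rangle=\|\varphi_{A_0}\|^2+\sum_\delta\|\varphi_{\{k:\delta_k=\delta\}}\|^2\ge Bh .$$

By (8) the left side is at most $2S+2S'+4$. Reversing the order of $\{0,\dots,m\}$ changes every $\varphi_k$ to its negative modulo constants, and interchanges $S$ and $S'$. So we may assume

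$$S\ge Bh/4-1. \tag{10}$$

*Step 2: test functions.* Let $0<\varepsilon\le1$ and $\nu:=1+1/\varepsilon$. Define

$$a_k(s):=\begin{cases}-\varepsilon,&s<k,\\ 1+\varphi_{R_k}(s)/(h\delta_k),&s\ge k.\end{cases}$$

Comparing jumps shows that, modulo constants,

$$\delta_ka_k=(1+\varepsilon)\varphi_k+\varphi_{R_k}/h,\qquad\delta_k/a_k=\nu\varphi_k-\psi_k,$$

where

$$\psi_k:=\sum_{l\in R_k}\theta_{kl}\varphi_l,\qquad\theta_{kl}:=\frac1{h\,a_k(l-1)\,a_k(l)} .$$

The values of $1/a_k$ lie in an interval of length $\nu$. So (6) gives $H(a_k,1/a_k)\le\frac12\nu^2F(a_k)$. Multiplying by $h\delta_k^2$ and using (8), we obtain

$$\big\langle(1+\varepsilon)h\varphi_k+\varphi_{R_k},\ \nu\varphi_k-\psi_k\big\rangle\le\tfrac12\nu^2h\,(4e_k+h^{-2}).$$

Sum over $k$ and drop the non–negative terms containing $\|\varphi_k\|^2$. This gives

$$\nu S\le\tfrac52\nu^2h+2h|E_1|+|E_2|, \tag{11}$$

where $E_1:=\sum_k\langle\varphi_k,\psi_k\rangle$ and $E_2:=\sum_k\langle\varphi_{R_k},\psi_k\rangle$. Neither $E_1$ nor $E_2$ depends on $\nu$.

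*Step 3: the coefficients.* For $j\ge0$ let $\theta^j_{kl}:=\theta_{kl}$ if $l\in R_k$ and $\delta_l=2^j\delta_k$, and let $\theta^j_{kl}:=0$ otherwise. We claim that

$$\sum_l\theta^j_{kl}\le2^{-j},\qquad\sum_k\theta^j_{kl}\le1. \tag{12}$$

The first bound holds because $\theta_{kl}\delta_l/\delta_k=1/a_k(l-1)-1/a_k(l)$, and the sum of these differences over $R_k$ is at most 1.

For the second, fix $l$ and list the indices $k<l$ with $\delta_k=2^{-j}\delta_l$ in decreasing order. If $k$ is the $r$th of them, then $R_k$ contains the preceding $r-1$ and also $l$. Hence $a_k(l-1)\ge1+(r-1)/h$ and $a_k(l)\ge1+r/h$, so

$$\theta_{kl}\le\frac1{1+(r-1)/h}-\frac1{1+r/h}.$$

Summing over $r$ proves (12).

By (8), (12) and the Cauchy–Schwarz inequality,

$$|E_1|\le2\sum_j\sum_{k,l}\theta^j_{kl}\sqrt{e_ke_l}\le2\sum_j2^{-j/2}<7. \tag{13}$$

*Step 4: sums of the $\psi_k$.* For $P\subset A_0$ put $\psi_P:=\sum_{k\in P}\psi_k$. By (12), $\psi_P=\sum_j\sum_lt^j_l\varphi_l$ with $0\le t^j_l\le1$ and $\sum_lt^j_l\le2^{-j}h^2$. Writing the inner sum as an integral over level sets, (9) and Jensen's inequality give

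$$\Big\|\sum_lt^j_l\varphi_l\Big\|\le\sqrt B\int_0^1|\{l:t^j_l>z\}|^{1/4}\,dz\le2^{-j/4}\sqrt{Bh}.$$

Hence $\|\psi_P\|\le6.5\sqrt{Bh}$. For a family of disjoint sets $P$, every signed sum $\sum_P\pm\psi_P$ is a difference of two such vectors. Averaging its squared norm over the signs yields

$$\sum_P\|\psi_P\|^2\le13^2Bh. \tag{14}$$

*Step 5: the term $E_2$.* We use a two–parameter form of the dyadic splitting from the Rademacher–Menshov inequality. Number the elements of $A_0$ by $0,\dots,h^2-1$ in two ways: by increasing $k$, and lexicographically by $(\delta_k,k)$. Then $l\in R_k$ exactly when $l$ follows $k$ in both numberings.

Give such a pair the type $(\alpha,\beta)$, where $\alpha,\beta\ge0$ are the highest binary positions at which the first and the second numbers differ. Then $2^\alpha,2^\beta<h^2$. Fixing the type and all higher digits gives a rectangle $P\times Q$ of pairs $(k,l)$: the elements of $P$ have digit 0 at both positions, and those of $Q$ have digit 1 at both.

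For a fixed type the sets $P$ are disjoint, the sets $Q$ are disjoint, and $|Q|\le\min\{2^\alpha,2^\beta\}\le2^{(\alpha+\beta)/2}$. By (9) and (14), this type contributes to $E_2$ at most

$$\sum_{P\times Q}\|\varphi_Q\|\,\|\psi_P\|\le2^{(\alpha+\beta)/8}\sqrt B\cdot13\sqrt{Bh}$$

in absolute value. The sum of $2^{(\alpha+\beta)/8}$ over all types is at most $\sqrt h\,(1-2^{-1/8})^{-2}<146\sqrt h$. Therefore

$$|E_2|\le1900\,Bh. \tag{15}$$

Finally take $\nu=16000$ and insert (10), (13) and (15) into (11):

$$4000\,Bh-16000\le6.4\cdot10^8h+14h+1900\,Bh .$$

Since $h\ge1$, this gives $B<4\cdot10^5$. ∎

**Proof of Theorem 1.** *Upper bound.* Let $M=uv^\top$ be a best approximation and $Z=xv^\top+uy^\top$. Put $\xi_i:=x_i/u_i$ when $u_i\ne0$, and $\eta_j:=-y_j/v_j$ when $v_j\ne0$. Let $\eta'_j$ be a value among the $\xi_i$ nearest to $\eta_j$. Define $x'_i:=x_i$ and $y'_j:=-v_j\eta'_j$ on the supports of $u$ and $v$, and let $x',y'$ vanish elsewhere. Then

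$$Z=Z'+(x-x')v^\top+u(y-y')^\top,\qquad Z':=x'v^\top+uy'^\top .$$

Because $|\eta_j-\eta'_j|\le|\xi_i-\eta_j|$, the last two summands are entry–wise at most $|z_{ij}|$ in absolute value, and $|z'_{ij}|\le2|z_{ij}|$. These two summands lie in $\mathcal T_1$ and $\mathcal T_2$. Hence

$$\sqrt{H(Z)}\le\sqrt{H(Z')}+2\sqrt{F(Z)},\qquad F(Z')\le4F(Z). \tag{16}$$

Let $f(0)<\dots<f(m)$, where $m<I$, be the distinct values of the $\xi_i$. Give row $i$ the level $s$ if $\xi_i=f(s)$, and column $j$ the level $t$ if $\eta'_j=f(t)$. Let $p_{st}$ and $r_{st}$ be the sums of $w_{ij}u_i^2v_j^2$ and of $g_{ij}u_iv_j$ over the cells with levels $(s,t)$.

For a function $a$ of the levels, let $Z_a\in\mathcal T$ have the entries $u_iv_j(a(s)-a(t))$ in these cells and zero elsewhere. Thus $Z_f=Z'$. Pull $F$ and $H$ back by the map $a\mapsto Z_a$. Then $F$ is as in Lemma 5, since the weights are positive and every level contains a row. By (2),

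$$H(a,b)=F(a,b)+\sum_{s,t}r_{st}\big(a(s)b(t)+b(s)a(t)\big).$$

Let $a$ be nowhere zero and put $q_{st}:=a(s)/a(t)$. The matrices with entries $u_iv_jq_{st}$ and $u_iv_j/q_{st}$, extended by zeros, are dyads. Average the inequalities $\Phi\ge0$ for these two. Since $\sum r_{st}=0$, we get

$$\sum r_{st}(q_{st}+q_{st}^{-1})\le\tfrac12\sum p_{st}\big[(q_{st}-1)^2+(q_{st}^{-1}-1)^2\big].$$

Adding $F(a,1/a)=\sum p_{st}(q_{st}-1)(q_{st}^{-1}-1)$ to both sides gives

$$H(a,1/a)\le\tfrac12\sum p_{st}(q_{st}+q_{st}^{-1}-2)^2,$$

which is (6). Lemma 5 and (16) now yield $H(Z)\le(2530\,I^{1/4}+2)^2F(Z)\le10^7\sqrt I\,F(Z)$.

*Lower bound.* By (4) and $\Lambda\ge1$ we may assume $J=I\ge3$. Put $L:=I-1$ and $M:=\mathbf 1\mathbf 1^\top$, and let $\Omega$ be the diagonal. The dyads agreeing with $M$ on $\Omega$ are $N=(a_i/a_j)$. The tangent vectors vanishing on $\Omega$ are $(\xi_i-\xi_j)$, so condition (b) of Lemma 2 holds.

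Put $x_k:=N(k,k+1)$ and $y:=N(1,I)=x_1\cdots x_L$. Let $W_0$ be $1$ on the superdiagonal, $1/L$ at $(1,I)$, and zero elsewhere. With $q$ from Lemma 4, let $G$ be $q$ on the superdiagonal, $-q$ at $(1,I)$ and at $(k,k)$ for $1<k<I$, and zero elsewhere. Its row and column sums vanish, so $G\perp\mathcal T$.

Now $\Phi_0(N)$ is the left side of (5), so condition (a) holds. Along the curve $x_k=1+t$ we find $F_0=2L$ and $H_0=2L+qL(L-1)$. Therefore

$$\Lambda\ge1+\frac{L-1}{10\sqrt L}\ge\frac{\sqrt{L+1}}{10}. \tag{17}$$

∎

**Proof of Theorem 2.** The upper bound is Lemma 3. For the lower bound let first $J=2I-2$. Put $x:=(1,2,\dots,I)^\top$ and $d:=(1,-1,0,\dots,0)^\top$, so that $\mathbf 1^\top d=0$ and $x^\top d=-1$. Let the first $I$ columns of $M$ equal $d$, and let the others form a basis of $\{\mathbf 1,x\}^\perp$.

Then $M$ has rank $I-1$ and left null vector $\mathbf 1$. Its right null vectors are supported on the first $I$ coordinates and have sum zero. Freeze all cells except $(j,j)$, $j\le I$, and denote the increments of these entries by $\zeta_j$.

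A non–zero left null vector of the new matrix must have the form $\alpha\mathbf 1+\beta x$ with $(\alpha+\beta j)\zeta_j=\beta$ for all $j$. Thus $\zeta_j=\beta/(\alpha+\beta j)$, and

$$\zeta_i\zeta_j=\frac{\zeta_i-\zeta_j}{j-i},\qquad i\ne j. \tag{18}$$

Put $g_i:=\sum_{j\le I,\,j\ne i}1/(i-j)$ for $i\le I$, and $g_i:=0$ for $i>I$. Since $\sum g_i=0$, the matrix $G:=\mathbf 1g^\top$ is orthogonal to $\mathcal T$. With unit weights $W_0$, (18) gives

$$\Phi_0=\sum\zeta_i^2-2\sum g_i\zeta_i=\Big(\sum\zeta_i\Big)^2\ge0 .$$

A tangent vector vanishing on the frozen cells has equal diagonal entries. It is therefore a multiple of the velocity of the curve $\zeta_j=t/(1+jt)$. For this velocity $F_0=I$ and $H_0=I^2$, so Lemma 2 gives $\Lambda\ge I$.

By (4) the same holds for larger $J$. For smaller $J$, apply the result with $I':=J-I+2$ in place of $I$, and use the second inequality of (4) $I-I'$ times. This gives $\Lambda\ge J-I+2$.

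For the bound $\sqrt I/10$ we may assume $J=I$. Consider matrices with free diagonal $x_1,\dots,x_I$ and free entry $-y$ at $(I,1)$. Freeze the superdiagonal at $-1$ and all other entries at zero. The determinant is $x_1\cdots x_I-y$.

Let $M$ correspond to $x_k=y=1$. It has rank $I-1$, with left and right null vector $\mathbf 1$. Take $L:=I$ and $G:=q\mathbf 1\mathbf 1^\top$, with weight $1$ for each $x_k$ and $1/L$ for $y$. Then $\Phi_0$ is again the left side of (5). Condition (b) of Lemma 2 holds because the tangency condition is $\dot y=\sum\dot x_k$. So (17) applies. ∎

**Proof of Theorem 3.** *Upper bound.* Write $Z=XV^\top+UY^\top$ with $U^\top X=0$, and put $\bar Z:=XV^\top-UY^\top$. Then $\|\bar Z\|_F=\|Z\|_F$. By (2),

$$H(Z)\le H(Z)+H(\bar Z)=F(Z)+F(\bar Z)\le(1+\kappa)F(Z).$$

*The discriminant.* For a $4\times4$ matrix $A$ denote minors by $[\text{rows}\,|\,\text{columns}]$. Following [1], put

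$$P:=[12|13]\,[134|124]-[13|12]\,[124|134].$$

The entries $a_{22}$ and $a_{33}$ do not occur, and $a_{44}$ cancels. So $P=\alpha a_{11}^2+\beta a_{11}+\gamma$, where $\alpha,\beta,\gamma$ are integer polynomials in the off–diagonal entries and

$$\alpha=a_{24}a_{43}a_{32}-a_{23}a_{34}a_{42}.$$

Let $\Delta:=\beta^2-4\alpha\gamma$. If $\mathsf{rank}(A)\le2$, then $P=0$, and hence

$$\Delta(A)=(2\alpha a_{11}+\beta)^2\ge0. \tag{19}$$

Let $M_0:=(i+2j)_{i,j=1}^4$. It has rank two and $\alpha(M_0)=700-704=-4$. Both of its null spaces are spanned by $(1,-2,1,0)$ and $(0,1,-2,1)$. Thus $\mathsf{diag}\{z_1,\dots,z_4\}$ is tangent exactly when

$$z_1+4z_2+z_3=z_2+z_3=z_2+4z_3+z_4=0,$$

that is, when it is a multiple of $Z_0:=\mathsf{diag}\{3,-1,1,-3\}$.

Take a smooth rank–two curve $A(t)$ through $M_0$ with velocity $Z_0$. Its off–diagonal entries change by $O(t^2)$. Differentiating $P=0$ shows that $2\alpha a_{11}+\beta$ vanishes at $M_0$, so along the curve it equals $-24t+O(t^2)$. Let $\Gamma:=\nabla\Delta(M_0)$, an integer matrix with zero diagonal. By (19),

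$$\Delta(M_0)=0,\qquad\langle\Gamma,A(t)-M_0\rangle_F=576\,t^2+O(t^3). \tag{20}$$

*The example.* Let $M$ be the $I\times J$ block diagonal matrix formed by $M_0$, an identity block of order $K-2$, and zeros. Pad $\Gamma$ and $Z_0$ with zeros. Let $\Omega$ consist of all cells except the first four diagonal ones. We claim that there is an absolute integer $C\ge2\|\Gamma\|_F$ such that

$$\langle\Gamma,N-M\rangle_F+C\|N-M\|_\Omega^2\ge0\quad\text{whenever }\mathsf{rank}(N)\le K. \tag{21}$$

For $\|N-M\|_\Omega\ge1/2$ this follows from the Cauchy–Schwarz inequality. Otherwise the block of $N$ in the position of the identity has an inverse of spectral norm at most 2. Its Schur complement $A$ in the leading submatrix of order $K+2$ has rank at most two. (For $K=2$, $A$ is that submatrix.) The off–diagonal entries of $A$ differ from those of $N$ by at most $2\|N-M\|_\Omega^2$. So (21) follows from $\Delta(A)\ge0$ and Taylor's formula for $\Delta$ at $M_0$.

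Put $D:=M-\Gamma/(4C)$. This matrix is non–negative, since the entries of $M_0$ are at least 3. With weights $W_\kappa$,

$$\Phi(N)=\|N-M\|_{\Omega^c}^2+\kappa\,\Phi_*(N),\qquad\Phi_*(N):=\|N-M\|_\Omega^2+\frac{\langle\Gamma,N-M\rangle_F}{2C}.$$

By (21), $\Phi_*(N)\ge\frac12\|N-M\|_\Omega^2$. This proves (a).

By (3), $H(Z)=\|Z\|_{\Omega^c}^2+\kappa H_*(Z)$, where $H_*$ does not depend on $\kappa$ and $H_*(Z)\ge\frac12\|Z\|_\Omega^2$. By (20), $H_*(Z_0)=288/C$, while $F(Z_0)=20$. This proves (b), and hence the lower bound, with $c=14/C$.

The only tangent vectors vanishing on $\Omega$ are the multiples of $Z_0$, so $H_*$ is positive definite. Hence the forms $H/\kappa$, together with their limit $H_*$, make up a compact family of scalar products on $\mathcal T$.

Differentiating the normal equations of ALS shows that its linearized half steps minimize $H$ along $\mathcal T_1$ and along $\mathcal T_2$. The derivative of a sweep is therefore the product of the $H$–orthogonal projections onto $\mathcal T_1^\perp$ and $\mathcal T_2^\perp$. These subspaces meet only in zero because $\mathcal T_1+\mathcal T_2=\mathcal T$, so the product has $H$–norm less than one. This norm depends continuously on the scalar product and is unchanged by scaling it. Compactness gives (c).

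Finally, multiplying $D$ and $M$ by $4C$ makes the data integer–valued and changes none of the eigenvalues or local factors. ∎

## References

[1] D.I. Bernstein, G. Blekherman, and R. Sinn, Typical and generic ranks in matrix completion, arXiv:1802.09513.

[2] Å. Björck, *Numerical Methods for Least Squares Problems*, SIAM; 1996.

[3] P. Breiding and N. Vannieuwenhoven, Convergence analysis of Riemannian Gauss–Newton methods and its connection with the geometric condition number, arXiv:1708.02488.

[4] P. Breiding and N. Vannieuwenhoven, Sensitivity of low–rank matrix recovery, arXiv:2103.00531.

[5] F. Feppon and P.F.J. Lermusiaux, A geometric approach to dynamical model order reduction, *SIAM J. Matrix Anal. Appl.*, vol. 39, 2018, pp 510–538.

[6] K.R. Gabriel and S. Zamir, Lower rank approximation of matrices by least squares with any choice of weights, *Technometrics*, vol. 21, 1979, pp 489–498.

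[7] G.H. Golub, Some modified matrix eigenvalue problems, *SIAM Review*, vol. 15, 1973, pp 318–334.

[8] M. Ispány, Gy. Michaletzky, J. Reiczigel, G. Tusnády, P. Tusnády, and K. Varga, "Approximation of non–negative integer–valued matrices with application to Hungarian mortality data", *in Proc. 19th Int. Symp. on Mathematical Theory of Networks and Systems*, Budapest, 2010.

[9] I.V. Oseledets, M.V. Rakhuba, and A. Uschmajew, Alternating least squares as moving subspace correction, arXiv:1709.07286.

[10] A. Ruhe and P.Å. Wedin, Algorithms for separable nonlinear least squares problems, *SIAM Review*, vol. 22, 1980, pp 318–337.

[11] P. Terray, Variable projection framework for the reduced–rank matrix approximation problem by weighted least–squares, arXiv:2505.03347.

[12] Q. Tran-Dinh, Extended Gauss–Newton and ADMM–Gauss–Newton algorithms for low–rank matrix optimization, arXiv:1606.03358.

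[13] X. Wu, J.-F. Cai, Z. Xu, and Z. Yang, Rank–optimal sample complexity of Riemannian Gauss–Newton for low–rank matrix recovery, arXiv:2611.01542.
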